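# Five-bit vectors with accurate accumulation attain the worst-case rates of LSQR for polynomially ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for low precision LSQR require a word length that grows as the noise level $\delta$ decreases. We show that iterative regularization needs no such growth in the vectors that are multiplied by the matrix or kept as a basis. Suppose that the singular values of $A\in\mathbb R^{m\times n}$, $m\ge n$, satisfy $\sigma_j\le j^{-\alpha}$ for a known $\alpha\ge0$, and that the solution satisfies a source condition of unknown order $\beta>0$. We construct a randomized method that applies $A$ and $A^T$ only to scaled integer vectors with at most five bits per entry on average, and stores its bases as sums of such vectors. Stopped by the discrepancy principle, it attains the optimal error $O(\delta^{\beta/(1+\beta)})$ with probability one. Its expected number of products is $O(\delta^{-1/((1+\alpha)(1+\beta))})$, which is the worst-case order for LSQR in exact arithmetic. The constants are independent of $\delta$, $m$ and $n$. A working precision of $O(\log(2m/\delta))$ bits suffices for the matrix, the accumulation of products, the projected problem and a bounded number of work vectors.

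## 1 Introduction

Short number formats make arithmetic faster and data cheaper to store and move. Modern processors also allow the factors of a product to be much shorter than the register in which it is accumulated. It is therefore natural to ask how many bits an iterative method needs in the vectors that enter its matrix-vector products and in those that it stores as a basis.

We study this question for the discrete linear ill-posed problem

$$Ax\approx b,\qquad b=Ax_{ex}+e,\qquad \|e\|\le\delta, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $m\ge n$, and $\|\cdot\|$ is the 2-norm. The standard iterative solver is LSQR [22], stopped by the discrepancy principle. In exact arithmetic its error has optimal order [19], and it needs fewer iterations when the singular values decay faster [7, 20]. In floating point arithmetic the second property is usually protected by storing and reorthogonalizing the Lanczos vectors.

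Li [13] observed that the noise in (1.1) leaves room for lower precision. Under a discrete Picard model, he gave a sufficient condition for reorthogonalized LSQR to keep its accuracy: the roundoff unit should lie well below a certain power of the noise level. In his experiments single precision succeeds at relative noise level $10^{-5}$ and fails at $10^{-7}$. The analyses of the Lanczos process without reorthogonalization [4, 9, 17] also use a precision that increases with the iteration count and the required accuracy. Low precision Tikhonov methods are studied in [6, 18], and compressed Krylov bases in [1].

Some growth is unavoidable for LSQR itself, because rounding the first Lanczos vector already perturbs $b$. One can split every vector into short pieces, as in [21], but this multiplies both the number of products and the number of stored vectors by a logarithm of $1/\delta$. Our question is whether regularization has to pay this price.

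We prove that, for polynomial bounds on the singular values, it does not (Theorems 5.1 and 5.2). One fixed five-bit format suffices at every noise level, provided that products are accumulated accurately. Both the error and the expected number of products then have the worst-case order of exact LSQR. To our knowledge, this rate has not previously been obtained with vectors of bounded word length.

The method has two parts.

The first builds left and right subspaces, one dyadic range of singular values at a time. It uses randomized subspace iteration [10], whose tolerance of noise was studied in [26]. Related ideas are the use of a low rank approximation to accelerate a regularized solve [8] and its storage in mixed precision [3]. We need the approximation to be *computed* from short vectors without a logarithmic loss, which follows from a suitable choice of rounding grids.

The second part treats the resulting approximation implicitly and the remainder of $A$ explicitly. Without rounding, it is the forward-reflected-backward method [16]. We view its extrapolation step as a feedback of accumulated error and send the rounding errors through the same loop. Error feedback is familiar from sigma-delta quantization [5] and quantized gradient methods [15], and our energy identity is that of the hybrid proximal extragradient method [23]. The outer iteration is nonstationary iterated Tikhonov regularization [11].

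The result is a complexity theorem for a new method. Its constants are large, and we make no claim about practical running times.

Section 2 describes the problem class and the arithmetic. Section 3 constructs the subspaces, and Section 4 analyzes the updating procedure. Section 5 combines them and proves the main theorems. Section 6 concludes.

## 2 Preliminaries

### 2.1 The regularization model and LSQR

We assume throughout that

$$\sigma_j(A)\le j^{-\alpha}\quad(1\le j\le n),\qquad \alpha\ge0, \tag{2.1}$$

$$x_{ex}=(A^TA)^{\beta/2}w,\qquad \|w\|\le1,\qquad \beta>0,\qquad 0<\delta\le1. \tag{2.2}$$

Other constants in the bounds on $\sigma_j(A)$ and $\|w\|$ can be removed by scaling. Condition (2.1) includes the mildly and moderately ill-posed models of [13]. For $\alpha=0$ it says only that $\|A\|\le1$. Put

$$K=\delta^{-\frac1{(1+\alpha)(1+\beta)}} .$$

The discrepancy principle stops an iteration when $\|b-Ax\|\le\tau\delta$, where $\tau>1$ is fixed. Exact LSQR then stops within $O(K)$ steps with error $O(\delta^{\beta/(1+\beta)})$, and this error order is optimal on the class; see [7, Chapters 3 and 7]. The step count is also known to be sharp; see [24] and its references. We include a proof in our setting.

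**Proposition 2.1.** *For $\alpha\ge0$, $\beta>0$ and $\Gamma\ge1$ there is $c>0$ with the following property. For every sufficiently small $\delta$, some problem satisfying (2.1) and (2.2) has $\|x-x_{ex}\|>\Gamma\delta^{\beta/(1+\beta)}$ for all $x\in\mathcal K_k(A^TA,A^Tb)$ with $k\le cK$.*

*Proof.* Define $\sigma$ by $\sigma^\beta=3\Gamma\delta^{\beta/(1+\beta)}$. Let $k$ be the largest integer with $4k\sigma\le r:=(k+1)^{-\alpha}$, so that $k$ has order $K$. Let $t_0,\dots,t_k$ be the extreme points of the Chebyshev polynomial $T_k$, transplanted to $[\sigma^2,r^2]$, and let $l_i$ be their Lagrange polynomials. Then

$$Z:=\sum_i|l_i(0)|=T_k\Big(\frac{r^2+\sigma^2}{r^2-\sigma^2}\Big)\le\Big(\frac{r+\sigma}{r-\sigma}\Big)^k\le\exp(4k\sigma/r)<3 .$$

Take $A=\operatorname{diag}(\sqrt{t_i})$, $e=0$ and $(x_{ex})_i=\sigma^\beta(|l_i(0)|/Z)^{1/2}$. Every Krylov error has the form $R(A^TA)x_{ex}$ with $\deg R\le k$ and $R(0)=1$. By the Cauchy–Schwarz inequality, its norm is at least $\sigma^\beta\sum_i|l_i(0)R(t_i)|/Z\ge\sigma^\beta/Z$. ∎

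### 2.2 Finite precision computing

We call $v\in\mathbb R^d$ **short** if

$$v=\theta z,\qquad \theta\in\mathbb R,\quad z\in\mathbb Z^d,\quad \|z\|\le3\sqrt d .$$

Encode $z_i$ by $|z_i|$ ones, a zero and a sign bit. This takes $\|z\|_1+2d\le5d$ bits, in addition to the single scalar $\theta$. Similar formats are used in [2]. A **short product** is a product $Av$ or $A^Tv$ with $v$ short.

We use two rounding operators. The first, $\operatorname{fl}(v)$, rounds each entry to the nearest multiple of $\|v\|/(2\sqrt d)$, with $\operatorname{fl}(0)=0$. Its result is short, and

$$\|v-\operatorname{fl}(v)\|\le\tfrac14\|v\|. \tag{2.3}$$

By rounding successive remainders, we can approximate any vector to relative error $4^{-\nu}$ by a sum of $\nu$ short vectors. On $\mathbb R^m\times\mathbb R^n$ we apply $\operatorname{fl}$ to each block separately, which preserves (2.3).

The second operator, $\operatorname{sr}_\theta(v)$, is stochastic rounding to multiples of $\theta$. Its entrywise errors are independent and have mean zero, and each lies in an interval of length $\theta$. The result need not be short. We define its **length** as the number of terms in the following decomposition.

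**Lemma 2.1.** *Every $v\in\theta\mathbb Z^d$ is a sum of at most $1+\frac12\log_2\big(1+\|v\|^2/(\theta^2d)\big)$ short vectors.*

*Proof.* If $z=v/\theta$ has norm greater than $3\sqrt d$, write $z=4z'+z''$ with integer vectors $z',z''$ and $\|z''\|_\infty\le2$. Then $z''$ is short and $\|z'\|\le\|z\|/4+\sqrt d/2<\|z\|/2$. Repeat with $z'$. At most $\log_2(\|z\|/\sqrt d)$ splittings are needed. ∎

Until Section 5.2, products are accumulated exactly and all operations other than these two roundings are exact.

**Remark 2.1.** Accurate accumulation cannot be dispensed with. If a product may have any error of norm at most $\mathbf u\|v\|$, where $\mathbf u\le2^{-\alpha}$, then $\operatorname{diag}(1,\mathbf u)$ and $\operatorname{diag}(1,\mathbf u/2)$ are indistinguishable. With $b=(0,(\mathbf u/2)^{1+\beta})^T$ and $e=0$, both problems satisfy (2.1) and (2.2). Their solutions differ by $(\mathbf u/2)^\beta/2$, however small $\delta$ is.

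We need one result on random matrices. It is the matrix deviation inequality [14], [25, Section 9.1], applied to the image of the unit ball under $X^T$.

**Theorem 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $G\in\mathbb R^{d\times J}$ have independent uniform $\pm1$ entries, let $X$ be a fixed matrix with $d$ columns and $\|X\|\le1$, and let $t\ge0$. With probability at least $1-2\exp(-t^2)$, every unit vector $y$ satisfies*

$$\Big|\,\|G^TX^Ty\|-\sqrt J\,\|X^Ty\|\,\Big|\le C_0(\|X\|_F+t).$$

## 3 Construction of the subspaces from short vectors

In this section $\alpha>0$. We will approximate $A$ to accuracy $2^{1-L}$ using $O(2^{L/\alpha})$ short products. This is the order of the rank that such an approximation may need, so we can afford only a bounded number of short products per basis vector on average.

For matrices $P$ with $m$ rows and $Q$ with $n$ rows, define

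$$\Pi_P=P(I+P^TP)^{-1}P^T,\qquad \Pi_Q=Q(I+Q^TQ)^{-1}Q^T,\qquad T=\Pi_PA\Pi_Q. \tag{3.1}$$

Once $P^TAQ$ is known, applying $T$ requires no product with $A$. We do not require $P$ or $Q$ to be orthonormal. Instead, at level $\ell$ we maintain the inequalities

$$AA^T\preceq4^{-\ell}(I+PP^T),\qquad A^TA\preceq4^{-\ell}(I+QQ^T). \tag{3.2}$$

They hold for $\ell=0$ with empty $P$ and $Q$.

**Lemma 3.1.** *If (3.2) holds, then for all $x$ and $y$,*

$$\|T^Ty\|\le2^{-\ell}\|P^Ty\|,\qquad \|Tx\|\le2^{-\ell}\|Q^Tx\|.$$

*Moreover, $M=2^{\ell-1}(A-T)$ satisfies $\sigma_j(M)\le\kappa_j:=\min\{1,2^{\ell+\alpha}j^{-\alpha}\}$.*

*Proof.* We have $0\preceq\Pi_P\preceq I$ and $I-\Pi_P=(I+PP^T)^{-1}$. Thus (3.2) gives

$$\Pi_PAA^T\Pi_P\preceq4^{-\ell}PP^T,\qquad (I-\Pi_P)AA^T(I-\Pi_P)\preceq4^{-\ell}I,$$

and likewise for $Q$. The first inequality and its counterpart prove the bounds on $T$. In the decomposition

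$$A-T=(I-\Pi_P)A+\Pi_PA(I-\Pi_Q),$$

each term has $j$-th singular value at most $\min\{2^{-\ell},j^{-\alpha}\}$. Now apply Weyl's inequality $\sigma_j(X+Y)\le\sigma_{\lceil j/2\rceil}(X)+\sigma_{\lceil j/2\rceil}(Y)$. ∎

Let $p$ be the smallest odd integer with $p\ge1/\alpha$, and set

$$\eta=8^{-p},\qquad \gamma=\frac{\eta}{8p},\qquad J_\ell=\lceil C_12^{\ell/\alpha}\rceil,\qquad F_i=\sum_{j=1}^n\kappa_j^{2i}.$$

Here $C_1\ge64C_0^2/\eta^2$ will depend only on $\alpha$, while $F_i$ depends on the level. Chebyshev's sum inequality and comparison with an integral give

$$F_iF_k\le nF_{i+k},\qquad 1\le F_i\le n,\qquad F_p\le4\cdot2^{\ell/\alpha}\le\frac{\eta^2J_\ell}{16C_0^2}. \tag{3.3}$$

A **chain** for $M$ starts with a random sign vector $v_0$ and continues by

$$v_i=\operatorname{sr}_{\theta_i}(M^{(i)}v_{i-1}),\qquad \theta_i=\gamma\sqrt{F_i/d_i},\qquad i=1,\dots,p.$$

Here $M^{(i)}=M$ for odd $i$, $M^{(i)}=M^T$ for even $i$, and $d_i\in\{m,n\}$ is the dimension of $v_i$.

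> **Algorithm 3.1** (construction of $T$ in $L$ levels)
>
> Start with empty $P$ and $Q$. For $\ell=0,\dots,L-1$:
>
> 1. Put $M=2^{\ell-1}(A-T)$ and $J=J_\ell$, with $T$ given by (3.1).
> 2. Generate $J$ independent chains for $M$. Store their last vectors as the columns of $V$.
> 3. Do the same for $M^T$ to obtain $V'$.
> 4. Replace $P$ by $\big(4P,\ V/(\eta\sqrt J)\big)$ and $Q$ by $\big(4Q,\ V'/(\eta\sqrt J)\big)$.

The chains are generated one at a time, and every vector is split by Lemma 2.1 before it is multiplied or stored. Each new column is multiplied once by $A$ or $A^T$ to update $P^TAQ$. Hence the number of short products and the number of stored short vectors are both bounded by the total length of the chain vectors.

**Lemma 3.2.** *Let $E\in\mathbb R^{d\times J}$ have independent mean zero entries, each confined to an interval of length $\theta$. For a fixed matrix $X$ with $\|X\|\le1$, with probability at least $1-\exp(-J)$,*

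$$\|XE\|^2\le\theta^2(2\|X\|_F^2+12J).$$

*Proof.* Fix a unit vector $y$, and let $\omega$ be an independent standard Gaussian vector. Hoeffding's lemma gives

$$\begin{aligned}
\mathbb E\exp(\|XEy\|^2/\theta^2)&=\mathbb E\exp(\sqrt2\,\omega^TXEy/\theta)\le\mathbb E\exp(\|X^T\omega\|^2/4)\\
&=\prod_j(1-\sigma_j(X)^2/2)^{-1/2}\le\exp(\|X\|_F^2/2).
\end{aligned}$$

Thus $\|XEy\|^2>\theta^2(\|X\|_F^2/2+3J)$ has probability at most $\exp(-3J)$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^J$ points. The norm $\|XE\|$ is at most twice the maximum of $\|XEy\|$ over this net. ∎

**Lemma 3.3.** *Suppose that (3.2) holds at the start of level $\ell$, and condition on the earlier levels. The expected total length of the vectors generated at this level is at most $C_2J_\ell$, where $C_2$ depends only on $\alpha$. With probability at least*

$$1-2(p+2)\exp\big(-\eta^2J_\ell/(16C_0^2)\big),$$

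*the new $P$ and $Q$ satisfy (3.2) with $\ell+1$ in place of $\ell$.*

*Proof.* By symmetry it suffices to treat the chains for $M$. Let $V_i$ collect their $i$-th vectors, and let $E_i$ collect the corresponding rounding errors. Put $M_{i,k}=M^{(i)}\cdots M^{(k+1)}$, with $M_{i,i}=I$. Then

$$V_i=M_{i,0}V_0+\sum_{k=1}^iM_{i,k}E_k. \tag{3.4}$$

By Lemma 3.1, $\|M_{i,k}\|\le1$, and $\|M_{i,k}\|_F^2\le F_{i-k}$ for $k<i$. The grids were chosen so that

$$\theta_k\le\gamma,\qquad \theta_k^2\|M_{i,k}\|_F^2\le\gamma^2F_i\qquad(1\le k\le i). \tag{3.5}$$

The first bound follows from $F_k\le n\le d_k$. The second is an equality for $k=i$, and follows from (3.3) for $k<i$.

The terms of (3.4) are uncorrelated, so

$$\mathbb E\|v_i\|^2\le F_i+p\gamma^2F_i/4\le2F_i=2\theta_i^2d_i/\gamma^2.$$

By Lemma 2.1 and Jensen's inequality, the expected length of $v_i$ is at most $1+\frac12\log_2(1+2/\gamma^2)$. The vector $v_0$ is short. This proves the first assertion.

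Conditionally on $V_0,\dots,V_{k-1}$, the entries of $E_k$ are independent. By Lemma 3.2, (3.5) and $F_p\le J$, outside an event of probability at most $p\exp(-J)$ we have

$$\|V_p-M_{p,0}V_0\|\le p\gamma\sqrt{14J}<\tfrac12\eta\sqrt J. \tag{3.6}$$

Apply Theorem 2.1 with $G=V_0$, $X=M_{p,0}$ and $t=\eta\sqrt J/(4C_0)$. By (3.3), its deviation bound is at most $\eta\sqrt J/2$. When both events hold, every unit vector $y$ therefore satisfies

$$\|M_{p,0}^Ty\|\le\eta(1+\chi),\qquad \chi:=\frac{\|V_p^Ty\|}{\eta\sqrt J}.$$

Since $M_{p,0}M_{p,0}^T=(MM^T)^p$, Jensen's inequality yields

$$\|M^Ty\|\le\|M_{p,0}^Ty\|^{1/p}\le(1+\chi)/8 .$$

Write $P_+$ for the new left matrix. Using $A=T+2^{1-\ell}M$ and Lemma 3.1, we obtain

$$\|A^Ty\|\le2^{-\ell-2}\big(4\|P^Ty\|+1+\chi\big)\le\frac{\sqrt3}{2}\,2^{-\ell-1}\big(1+\|P_+^Ty\|^2\big)^{1/2}. \tag{3.7}$$

This gives the first inequality of (3.2) at level $\ell+1$. Adding the failure probabilities for $M$ and $M^T$ completes the proof. ∎

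**Theorem 3.1.** *Assume (2.1) with $\alpha>0$. There are constants $C_1,C_3$, depending only on $\alpha$, with the following property. Abort Algorithm 3.1 if the total length would exceed $C_32^{L/\alpha}$. Then it uses at most this many short products and stored short vectors, and with probability at least $3/4$ it finishes with*

$$\|A-T\|\le2^{1-L}.$$

*Proof.* Consider the run without aborting. Choose $C_1$ so large that the failure probabilities in Lemma 3.3, summed over all $\ell\ge0$, total at most $1/8$. The expected length generated at levels that start with (3.2) valid is at most $C_2\sum_{\ell<L}J_\ell$. Choose $C_3$ so that this is at most $C_32^{L/\alpha}/8$ for all $L$.

By Markov's inequality, with probability at least $3/4$ every level preserves (3.2) and the budget is respected. Lemma 3.1 then gives the error bound. ∎

## 4 Updating the solution using short vectors

For $0<\lambda\le1$, put

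$$S=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad H=\lambda I+S.$$

The second block of $H^{-1}\binom r0$ is the Tikhonov solution $(A^TA+\lambda^2I)^{-1}A^Tr$. Since $S$ is skew-symmetric,

$$z^THz=\lambda\|z\|^2,\qquad \|Hz\|^2=\lambda^2\|z\|^2+\|Sz\|^2. \tag{4.1}$$

Let $\widetilde S$ be obtained from $S$ by replacing $A$ with $T$. By (3.1), $\widetilde S=WDW^T$ with $W=\operatorname{diag}(P,Q)$ and a small skew-symmetric matrix $D$. For $a\ge1$ and $h>0$,

$$(aI+h\widetilde S)^{-1}=a^{-1}\big(I-hW(aI+hDW^TW)^{-1}DW^T\big). \tag{4.2}$$

This resolvent has norm at most one, and applying it needs no product with $A$.

> **Algorithm 4.1** (one cycle for $Hz=g$)
>
> Given $T$ and $\Lambda>0$ with $\Lambda/\lambda$ an integer, put $h=1/(16\Lambda)$ and $\bar k=128\Lambda/\lambda$. Start from $z_0=s_0=s_{-1}=\xi_{-1}=0$. For $k=0,\dots,\bar k-1$:
>
> 1. $q_k=\operatorname{fl}(2s_k-s_{k-1})$.
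> 2. $\xi_k=\xi_{k-1}+q_k$ and $S\xi_k=S\xi_{k-1}+Sq_k$.
> 3. $z_{k+1}=\big((1+h\lambda)I+h\widetilde S\big)^{-1}\big(z_k+h(g-S\xi_k+\widetilde S\xi_k)\big)$.
> 4. $s_{k+1}=s_k+z_{k+1}-\xi_k$.
>
> Let $\bar z$ be the average of $z_1,\dots,z_{\bar k}$. Approximate each block of $\bar z$ by a sum of $\nu=\lceil\log_4(8/\lambda)\rceil$ short vectors, and call the result $\hat z$. Return $\hat z$ and $H\hat z$.

A cycle costs $2(\bar k+\nu)$ short products. If $\xi_k$ were equal to $z_{k+1}$, line 3 would be an implicit Euler step for $\dot z=g-Hz$. The vector $s_k$ accumulates the differences between these two points. It controls the effects of both rounding and the explicit treatment of $S-\widetilde S$.

**Lemma 4.1.** *If $\|A-T\|\le\Lambda$, then Algorithm 4.1 gives $\|g-H\hat z\|\le0.48\|g\|$.*

*Proof.* Put $N=S-\widetilde S$, so that $h\|N\|\le1/16$. Define $z_*=H^{-1}g$ and $y_k=z_k-hNs_k$. Line 4 and the initial values give $z_k-\xi_{k-1}=s_k-s_{k-1}$, and hence

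$$s_{k+1}=(z_{k+1}-y_k)-hNs_k+(2s_k-s_{k-1}-q_k). \tag{4.3}$$

Line 3 is equivalent to $z_{k+1}-z_k+h(Hz_{k+1}-g)=hN(s_{k+1}-s_k)$, that is,

$$y_{k+1}-y_k=-hH(z_{k+1}-z_*). \tag{4.4}$$

Fix $1\le t\le\bar k$, and put

$$\mathcal A^2=\sum_{k=0}^{t-1}\|z_{k+1}-y_k\|^2,\qquad \mathcal S^2=\sum_{k=1}^t\|s_k\|^2.$$

By (2.3) and (4.3),

$$\|s_{k+1}\|\le\|z_{k+1}-y_k\|+\tfrac9{16}\|s_k\|+\tfrac14\|s_{k-1}\|.$$

Minkowski's inequality gives $\mathcal S\le\mathcal A+\frac{13}{16}\mathcal S$, so $\mathcal S\le\frac{16}3\mathcal A$.

Expanding the squares and using (4.1) and (4.4), we have

$$\|y_{k+1}-z_*\|^2-\|y_k-z_*\|^2=\|hNs_{k+1}\|^2-\|z_{k+1}-y_k\|^2-2h\lambda\|z_{k+1}-z_*\|^2.$$

Summed over $k<t$, the first term on the right contributes at most $\mathcal S^2/256\le\mathcal A^2/9$. Since $y_0=0$, it follows that

$$\|y_t-z_*\|^2+\tfrac89\mathcal A^2\le\|z_*\|^2\le\|g\|^2/\lambda^2. \tag{4.5}$$

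In particular, $\|y_{\bar k}\|\le2\|g\|/\lambda$. Summing (4.4) and using $h\bar k=8/\lambda$ gives

$$\|g-H\bar z\|=\frac{\|y_{\bar k}\|}{h\bar k}\le\frac{\|g\|}4 .$$

Thus $\|\bar z\|\le5\|g\|/(4\lambda)$ by (4.1). As $\|H\|\le\sqrt2$,

$$\|H(\hat z-\bar z)\|\le\sqrt2\cdot\frac\lambda8\cdot\frac{5\|g\|}{4\lambda}\le0.23\|g\|.$$

The triangle inequality completes the proof. ∎

Each cycle returns $H\hat z$, so its success can be checked. We use this to remove any dependence of the final accuracy on the random choices.

> **Algorithm 4.2** (solution of $Hz=g$ for $\lambda=2^{-i}$, with tolerance $\zeta$)
>
> Put $L=\lceil i\alpha/(1+\alpha)\rceil$, $\Lambda=2^{1-L}$ and $z=0$. Obtain $T$ from Algorithm 3.1, repeating it after an abort. For $\alpha=0$, take $T=0$.
>
> While $\|g-Hz\|>\zeta$, run Algorithm 4.1 on the residual $g-Hz$. If the correction reduces the residual norm by at least one half, add it to $z$ and update $Hz$. Otherwise discard it and construct a new $T$ independently.

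**Theorem 4.1.** *Assume (2.1), and let $\lambda=2^{-i}$ with an integer $i\ge0$. For every $g$ and $\zeta>0$, Algorithm 4.2 terminates with probability one and returns $z$ and $Hz$ with $\|g-Hz\|\le\zeta$. It stores at most $C\lambda^{-1/(1+\alpha)}$ short vectors, and its expected number of short products is at most*

$$C\lambda^{-1/(1+\alpha)}\log(2+\|g\|/\zeta),$$

*where $C$ depends only on $\alpha$.*

*Proof.* The quantities $\Lambda/\lambda$, $\nu$ and, when $\alpha>0$, $2^{L/\alpha}$ are all $O(\lambda^{-1/(1+\alpha)})$. This bounds the storage and the cost of one cycle or one construction.

At most $\lceil\log_2(2+\|g\|/\zeta)\rceil$ cycles are accepted. Once $\|A-T\|\le\Lambda$, Lemma 4.1 shows that no further cycle is rejected. For $\alpha=0$ this holds from the start. For $\alpha>0$, Theorem 3.1 bounds the expected number of constructions by $4/3$, and each construction leads to at most one rejection. ∎

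**Remark 4.1.** The only property of $\operatorname{fl}$ used in Lemma 4.1 is (2.3). The lemma therefore also holds for rounding to nearest with a two-bit significand, barring overflow and underflow, however large the condition number of $H$ is.

## 5 The regularization method

### 5.1 Accuracy and number of products

> **Algorithm 5.1** (regularization with short vectors)
>
> Given $A$, $b$, $\alpha$, $\delta$ and $\tau>1$, put $\zeta=(\tau-1)\delta/5$, $x_0=0$ and $r_0=b$. For $i=1,2,\dots$:
>
> 1. If $\|r_{i-1}\|\le\tau\delta$, return $x_{i-1}$.
> 2. Apply Algorithm 4.2 with $\lambda_i=2^{-i}$, $g=\binom{r_{i-1}}0$ and tolerance $\zeta$. Write its result as $z=\binom{z'}{z''}$.
> 3. Put $x_i=x_{i-1}+z''$ and $r_i=r_{i-1}-Az''$.

The vector $Az''$ is the first block of $Hz$ minus $\lambda_iz'$. Thus $r_i=b-Ax_i$ is available without another product.

**Theorem 5.1.** *Assume (1.1), (2.1) and (2.2), with the arithmetic of Section 2.2. There is a constant $C$, depending only on $\alpha$, $\beta$ and $\tau$, such that Algorithm 5.1 has the following properties.*

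1. *It terminates with probability one, and its output satisfies*
$$\|x-x_{ex}\|\le C\delta^{\beta/(1+\beta)}.$$
2. *It accesses $A$ only through short products, and their expected number is at most*
$$CK=C\delta^{-\frac1{(1+\alpha)(1+\beta)}}.$$
3. *It stores at most $CK$ short vectors, a bounded number of work vectors, and $CK^2$ scalars. Its expected number of other arithmetic operations is at most $C((m+n)K^2+K^3)$.*

*For $\alpha=0$ the algorithm is deterministic and stores no basis.*

*Proof.* By (4.1), the update has the form

$$x_i=x_{i-1}+(A^TA+\lambda_i^2I)^{-1}A^T(b-Ax_{i-1})+f_i,\qquad \lambda_i^2\|f_i\|^2+\|Af_i\|^2\le\zeta^2.$$

Let $x_i^0$ be the sequence obtained with all $f_i=0$, and put $\Delta_i=x_i-x_i^0$. Then

$$\Delta_i=R_i\Delta_{i-1}+f_i,\qquad R_i=\lambda_i^2(A^TA+\lambda_i^2I)^{-1}.$$

Since $\|R_i\|\le1$ and $\|AR_i\|\le\lambda_i/2$, induction gives

$$\|\Delta_i\|\le2\zeta/\lambda_i,\qquad \|A\Delta_i\|\le2\zeta. \tag{5.1}$$

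*The stopping index.* Put $\varphi_i(t)=\prod_{j=1}^i\lambda_j^2/(t+\lambda_j^2)$, so that $b-Ax_i^0=\varphi_i(AA^T)b$. With $\mu=\lceil(1+\beta)/2\rceil$, we have

$$\sigma^{1+\beta}\varphi_i(\sigma^2)\le(2^\mu\lambda_i)^{1+\beta}\qquad(0<\sigma\le1).$$

For $i<\mu$ this is immediate. For $i\ge\mu$, each of the last $\mu$ factors of $\varphi_i(\sigma^2)$ is at most $\min\{1,2^\mu\lambda_i/\sigma\}^2$. Hence (2.2) and (5.1) imply

$$\|r_i\|\le(2^\mu\lambda_i)^{1+\beta}+\delta+2\zeta. \tag{5.2}$$

Let $i_*$ be the least nonnegative integer with $(2^\mu\lambda_{i_*})^{1+\beta}\le2\zeta$. At this index, the right side of (5.2) is at most $\tau\delta-\zeta$. The algorithm therefore returns some $x_i$ with $i\le i_*$, and $2^{i_*}\le C\delta^{-1/(1+\beta)}$.

*The error.* At the stopping index put $v=\varphi_i(A^TA)x_{ex}$. Then

$$Av=r_i+A\Delta_i-\varphi_i(AA^T)e,\qquad\text{so}\qquad \|Av\|\le(\tau+1)\delta+2\zeta.$$

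Moreover, $v=(A^TA)^{\beta/2}w'$ with $\|w'\|\le1$. Hölder's inequality in the singular basis gives $\|v\|\le\|Av\|^{\beta/(1+\beta)}$.

For the propagation of the noise, observe that

$$\frac{1-\varphi_i(\sigma^2)}\sigma\le\sum_{j=1}^i\frac\sigma{\sigma^2+\lambda_j^2}\le2^i.$$

Together with (5.1), these estimates yield

$$\|x_i-x_{ex}\|\le\big((\tau+1)\delta+2\zeta\big)^{\beta/(1+\beta)}+(\delta+2\zeta)2^{i_*}\le C\delta^{\beta/(1+\beta)}.$$

*The cost.* For $1\le i\le i_*$, (5.2) gives $\log(2+\|r_{i-1}\|/\zeta)\le C(i_*-i+1)$. Thus the expensive last stages need only a bounded number of cycles in expectation. By Theorem 4.1, the expected number of short products is at most

$$C\sum_{i=1}^{i_*}(i_*-i+1)\,2^{i/(1+\alpha)}\le C'2^{i_*/(1+\alpha)}\le C''K.$$

The same theorem bounds the number of stored short vectors. The small matrices in (3.1) and (4.2) have order $O(K)$. Applying $T$, applying the resolvent, or entering a new basis column costs $O((m+n)K+K^2)$ operations. The factorization costs form geometric sums over the levels and stages, with expected total $O(K^3)$. ∎

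By Proposition 2.1, exact LSQR cannot improve on the order of this product count, even with an ideal stopping rule. When $K\le m+n$, the remaining arithmetic has the order of full reorthogonalization over $K$ steps.

### 5.2 Choice of the working precision

We now remove the assumption that the other operations are exact. We use the standard floating point model without overflow or underflow [12], and solve the small linear systems by Householder QR factorization.

**Theorem 5.2.** *There is $C_4=C_4(\alpha,\beta,\tau)$ such that Theorem 5.1 remains true, with a different constant $C$, when $A$ is stored, products are accumulated, and all other operations are performed with roundoff unit*

$$\mathbf u\le\big(\delta/(2m)\big)^{C_4}.$$

*The format of the short vectors is unchanged.*

*Proof.* Call a quantity *polynomial* if it is bounded by a power of $2m/\delta$ whose exponent depends only on $\alpha$, $\beta$ and $\tau$. Call an error *negligible* if it is a polynomial multiple of $\mathbf u$. By increasing $C_4$, we can make such errors smaller than any prescribed power of $\delta/(2m)$. In what follows, $T$ is the exact matrix (3.1) defined by the stored $P$ and $Q$.

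*Algorithm 3.1.* We argue by induction over the levels at which (3.2) holds. If $\|P\|$ and $\|Q\|$ are polynomial, then so are the norms and condition numbers of the small systems in (3.1). Products with $M$ therefore have negligible errors.

Since $\|M\|\le1$ and $p\gamma<1/2$, every chain vector has norm at most $2\sqrt m$. The next bases consequently satisfy $\|P\|,\|Q\|\le C4^L\sqrt m$, which is a polynomial bound uniform in the level.

Equation (3.4) acquires an additional negligible term. It is absorbed by the slack in $\mathbb E\|v_i\|^2\le2F_i$, by $\sqrt{14}<4$ in (3.6), and by $\sqrt3<2$ in (3.7). The same slack covers the errors in the grid spacings and column scalings. Thus Theorem 3.1 still holds.

*Algorithm 4.1.* Suppose that the construction has succeeded, and normalize $\|g\|=1$. The small matrix in (4.2) has polynomial norm, and so does its inverse, because

$$(aI+hDW^TW)^{-1}=a^{-1}\big(I-hDW^T(aI+h\widetilde S)^{-1}W\big).$$

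Hence each step has negligible errors whenever its inputs have polynomial norm.

For the analysis, define $\xi_k$ and $s_k$ by their exact recurrences, using the computed $q_k$ and $z_k$. Suppose that these four vectors have had norms at most $30/\lambda$ in all previous steps. The stored $\xi_k$, $S\xi_k$ and $s_k$ then differ negligibly from their exact counterparts. Equations (4.3)–(4.5) and the bound $\mathcal S\le\frac{16}3\mathcal A$ hold through the current step, up to negligible errors. They give

$$\|s_{k+1}\|\le6/\lambda,\qquad \|z_{k+1}\|\le3/\lambda,\qquad \|\xi_k\|\le15/\lambda,\qquad \|q_k\|\le23/\lambda.$$

This closes the induction. The computed final residual is at most $0.48$ plus a negligible error, so the cycle is accepted.

*Algorithms 4.2 and 5.1.* For any $T$, the error in the computed $H\hat z$ is a negligible multiple of $\|\hat z\|$. Since $\|H\hat z\|\ge\lambda\|\hat z\|$, an accepted correction for a residual $g$ has norm at most $2\|g\|/\lambda$. By induction over the accepted cycles, of which there are $O(i_*^2)$, the iterates have polynomial norm and the updated residuals differ negligibly from the true ones.

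The estimates (5.1) and (5.2) therefore change only by negligible terms. The margin $\zeta$ in the stopping test ensures termination by stage $i_*$, and the rest of the proof of Theorem 5.1 applies. ∎

## 6 Conclusion

Under a polynomial bound on the singular values with known exponent and a Hölder source condition, one five-bit vector format suffices at every noise level. With accurate accumulation, it gives the optimal regularization error in an expected number of products of the same worst-case order as exact LSQR. Growing precision is confined to the matrix and its accumulators, the projected problem, and a bounded number of work vectors. The restriction to noise levels that are not too small in [13] can therefore be removed from the basis and input vectors by changing the iteration.

Our comparison with LSQR concerns the worst case over each problem class, and our lower bound concerns Krylov subspace methods. For geometrically decaying singular values the theorems apply, after scaling, with every $\alpha$, but they do not give the logarithmic iteration count of exact LSQR. Reducing the constants and testing a practical implementation remain to be done.
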